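# A Short Proof of Convergence for Average Cost Temporal–Difference Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Tsitsiklis and Van Roy that average cost TD(λ), with linear function approximation, converges with probability 1 to the solution of a projected fixed point equation. One summation by parts averages both the Markov chain and the eligibility vectors. One change of variables then proves convergence along each sample path. The only probabilistic results quoted are the convergence theorems for finite Markov chains and for martingales with bounded second moments. The step sizes need not be monotone, and the original requirement that the two step size sequences be proportional is removed.

## 1 Introduction

Temporal–difference learning (Sutton, 1988) fits a linear combination of basis functions to the future costs of a Markov chain, adjusting the weights after every observed transition. It is a standard way to evaluate a policy when there are too many states for exact dynamic programming. Tsitsiklis and Van Roy analyzed the discounted version in (1997a) and introduced an average cost version in (1997b). The main result of the latter paper, its Theorem 1, asserts convergence with probability 1 and identifies the limit.

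Their proof places the eligibility vector in the state of an enlarged Markov process, constructs a stationary version of that process, computes steady–state expectations, and estimates how quickly these are approached. It then rescales the coordinates and invokes a theorem on stochastic approximation with Markov noise (Bertsekas and Tsitsiklis, 1996, Proposition 4.8; see also Benveniste et al., 1990). That theorem contains the main difficulty: the iterates are not known in advance to be bounded, and they are correlated with the noise that multiplies them.

Our aim is to replace this whole argument, including the quoted theorem. The contributions are as follows.

1. The theorem is proved in full from three short lemmas and an elementary fact about deterministic recursions.
2. A single lemma, applied twice, both computes the mean update and controls the fluctuations around it. No enlarged Markov process is needed.
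3. The two step size sequences may be unrelated. Tsitsiklis and Van Roy (1997b, Section 6) expected that their proportionality condition could be weakened, but possibly at the price of a much harder proof.

Several other approaches to Markov noise are now available. Liu, Chen, and Zhang (2025) prove stability by the ODE method, for regularly decreasing step sizes. Qian et al. (2024) refine the argument of Bertsekas and Tsitsiklis, which groups iterations into blocks and applies a supermartingale theorem. Zhang (2025) uses that route to verify discounted TD(0) formally, for step sizes $(t+2)^{-\nu}$ with $2/3<\nu<1$. The most direct argument we know is that of Liu, Xie, and Zhang (2026), who correct a Lyapunov function by a solution of Poisson's equation and obtain an almost supermartingale. Their result is stated for power law step sizes, and its error terms involve the differences of successive step sizes. These methods reach nonlinear algorithms, which ours does not. To apply them here, however, one would still have to analyze the enlarged process and compute its mean update.

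The work closest in method deduces the convergence of a linear recursion, path by path, from averaging properties of its coefficients (Kouritzin, 1996; Tadić, 2004; Kouritzin and Sadeghi, 2015). Our Theorem 2 is a result of this type, and its change of variables is an instance of the perturbed state method (Kushner and Yin, 2003). The sequences we call negligible are classically known as convergence systems (Gaposhkin, 1967; Chen, Lai, and Wei, 1981). The identity behind Lemma 1 is a weighted form of the decomposition into a martingale and a telescoping sum (Gordin, 1969), and related results on random series appear in (McLeish, 1975). Lemma 3 uses the Dirichlet form of the chain, as do Ollivier (2018) and, for average costs, Zhang, Zhang, and Maguluri (2021) and Tian et al. (2026). We claim none of these devices as new. What is new, to our knowledge, is the treatment of the eligibility vectors in Lemma 2 and the short proof that results.

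Section 2 describes the algorithm and the assumptions. Section 3 states and proves the theorem. Section 4 records what the same proof gives for other estimates of the average cost, and Section 5 concludes.

## 2 Average Cost Temporal–Difference Learning

Let $i_0,i_1,\ldots$ be a Markov chain on $S=\{1,\ldots,n\}$, with transition matrix $P=(p_{ij})$ and any initial distribution. A prime denotes transposition, $e$ is the column vector of ones, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

**Assumption 1** *The matrix $P$ is irreducible and aperiodic.*

By the convergence theorem for finite chains, there is then a unique probability vector $\pi$ with $\pi'P=\pi'$, its entries are positive, and $P^k\to e\pi'$. A visit to state $i$ costs $g(i)$, and the average cost is $\mu^*=\pi'g$.

The algorithm approximates a differential cost function, that is, a solution of $J=g-\mu^*e+PJ$, by a vector $\Phi r$. Here $\Phi$ is a given $n\times K$ matrix, whose $i$th row we denote by $\phi(i)'$.

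**Assumption 2** *The columns of $\Phi$ are linearly independent, and $e$ is not in their span.*

Thus $\Phi r$ is a multiple of $e$ only when $r=0$.

Fix $\lambda\in[0,1)$. Starting from $z_{-1}=0$ and arbitrary $\mu_0\in\mathbb R$ and $r_0\in\mathbb R^K$, average cost TD(λ) computes

$$z_t=\lambda z_{t-1}+\phi(i_t), \tag{1}$$

$$\mu_{t+1}=\mu_t+\eta_t\big(g(i_t)-\mu_t\big), \tag{2}$$

$$r_{t+1}=r_t+\gamma_t z_t\big(g(i_t)-\mu_t+\phi(i_{t+1})'r_t-\phi(i_t)'r_t\big). \tag{3}$$

The eligibility vector $z_t$ is a function of $i_0,\ldots,i_t$, and $\|z_t\|\le \max_i\|\phi(i)\|/(1-\lambda)$.

**Assumption 3** *The step sizes $\gamma_t$ and $\eta_t$ are deterministic positive numbers with*

$$\sum_t\gamma_t=\sum_t\eta_t=\infty,\qquad \sum_t(\gamma_t^2+\eta_t^2)<\infty.$$

These are the assumptions of (Tsitsiklis and Van Roy, 1997b), except that we do not require $\eta_t$ to be a constant multiple of $\gamma_t$.

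## 3 Convergence Result

Let $D=\operatorname{diag}(\pi)$. The matrix $\Pi=\Phi(\Phi'D\Phi)^{-1}\Phi'D$ is the projection onto the range of $\Phi$ in the inner product weighted by $\pi$. For $J\in\mathbb R^n$, put

$$T^{(\lambda)}J=(1-\lambda)\sum_{m=0}^\infty\lambda^m\left(\sum_{k=0}^mP^k(g-\mu^*e)+P^{m+1}J\right).$$

**Theorem 1** *Let Assumptions 1, 2, and 3 hold, and let $\lambda\in[0,1)$. Then the equation*

$$\Pi T^{(\lambda)}(\Phi r)=\Phi r$$

*has exactly one solution $r^*$, and with probability 1, $\mu_t\to\mu^*$ and $r_t\to r^*$.*

### 3.1 Preview of Proof

Let $x_t$ be the row vector of length $n$ with a one in position $i_t$ and zeros elsewhere. Apart from a term proportional to $\mu^*-\mu_t$, the coefficients of (2) and (3) are linear functions of $x_t$ and of the $K\times n$ matrices $z_tx_t$ and $z_tx_{t+1}$. The key observation is that $x_t$ and $z_tx_t$ themselves obey stable linear recursions with constant coefficients, up to errors whose weighted sums converge.

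In Subsection 3.2, we use this observation to find the averages of the coefficients, and we check that the averaged matrix is negative definite. In Subsection 3.3, we show that the coefficients of a deterministic recursion can be replaced by such averages. Subsection 3.4 applies that result first to $\mu_t$ and then to $r_t$.

### 3.2 Preliminaries

Call a sequence $w_t$ of random matrices of a fixed size *negligible* if, for each deterministic real sequence $a_t$ with $\sum_t a_t^2<\infty$, the series $\sum_t a_tw_t$ converges with probability 1. The exceptional null set may depend on the sequence $a_t$. We write $w_t\approx\bar w_t$ when $w_t-\bar w_t$ is negligible.

Directly from the definition, $\approx$ is an equivalence relation that is preserved by addition, by fixed linear maps, and by the time shift $t\mapsto t+1$. A martingale difference sequence that is bounded by a constant is negligible. Indeed, the partial sums of $\sum_t a_tw_t$ then form a martingale with bounded second moments, and every such martingale converges with probability 1.

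**Lemma 1** *Let $w_t$ be a bounded sequence of random matrices, and let $M$ and $C$ be constant matrices with $M^k\to0$. If $w_{t+1}\approx w_tM+C$, then $w_t\approx C(I-M)^{-1}$.*

**Proof:** Some power of $M$ has norm less than one, so $\sum_k\|M^k\|<\infty$ and $I-M$ is invertible. By subtracting $C(I-M)^{-1}$ from $w_t$, we may assume that $C=0$.

Given a square summable sequence $a_t$, let

$$B_t=\sum_{k=0}^\infty a_{t+k}M^k.$$

The triangle inequality in $\ell^2$ gives $(\sum_t\|B_t\|^2)^{1/2}\le(\sum_ta_t^2)^{1/2}\sum_k\|M^k\|<\infty$. Since $a_tI=B_t-MB_{t+1}$, we have

$$\sum_{t=0}^{N-1}a_tw_t=w_0B_0-w_NB_N+\sum_{t=0}^{N-1}(w_{t+1}-w_tM)B_{t+1}.$$

The term $w_NB_N$ tends to zero. The last sum converges with probability 1, because each entry of $w_{t+1}-w_tM$ is negligible and each entry of $B_{t+1}$ is deterministic and square summable. **q.e.d.**

Two applications of this lemma give all the averages we need. Define

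$$W=\Phi'D(I-\lambda P)^{-1}.$$

**Lemma 2** *Under Assumption 1,*

$$x_t\approx\pi',\qquad z_tx_t\approx W,\qquad z_tx_{t+1}\approx WP.$$

**Proof:** Since $E[x_{t+1}\mid i_0,\ldots,i_t]=x_tP$, both $x_{t+1}-x_tP$ and $z_t(x_{t+1}-x_tP)$ are bounded martingale differences. Hence

$$x_{t+1}\approx x_tP,\qquad z_tx_{t+1}\approx z_tx_tP. \tag{4}$$

Let $Q=P-e\pi'$, so that $\pi'Q=0$ and $Q^k=P^k-e\pi'\to0$. As $x_te=1$, the first relation in (4) reads $x_{t+1}\approx x_tQ+\pi'$. Lemma 1 gives $x_t\approx\pi'(I-Q)^{-1}=\pi'$.

It follows that $\phi(i_t)x_t=\Phi'\operatorname{diag}(x_t)\approx\Phi'D$. By (1) and (4),

$$z_{t+1}x_{t+1}=\lambda z_tx_{t+1}+\phi(i_{t+1})x_{t+1}\approx(z_tx_t)(\lambda P)+\Phi'D.$$

Lemma 1, with $M=\lambda P$, gives $z_tx_t\approx W$. The last claim now follows from (4). **q.e.d.**

We call a square matrix $A$, symmetric or not, *negative definite* if $r'Ar<0$ for all $r\ne0$.

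**Lemma 3** *Under Assumptions 1 and 2, the matrix $A=W(P-I)\Phi$ is negative definite.*

**Proof:** Given $r\neq0$, let $v=(I-\lambda P)^{-1}\Phi r$ and $h=(I-P)v$. Then $\Phi r=(1-\lambda)v+\lambda h$. Since $P$ commutes with $(I-\lambda P)^{-1}$,

$$-r'Ar=(\Phi r)'Dh\ \ge\ (1-\lambda)\,v'D(I-P)v=\frac{1-\lambda}{2}\sum_{i,j}\pi(i)p_{ij}\big(v(i)-v(j)\big)^2.$$

The last equality follows by expanding the square and using $\pi'P=\pi'$. If the sum were zero, irreducibility would make $v$ a multiple of $e$. Then $\Phi r=(1-\lambda)v$ would be one too, contrary to Assumption 2. **q.e.d.**

### 3.3 A Result on Deterministic Recursions

The next result involves no probability, and it does not assume that the iterates are bounded. The idea is to add to the current iterate all the fluctuations still to come, evaluated at that iterate.

**Theorem 2** *Let vectors $\theta_t$ satisfy*

$$\theta_{t+1}=\theta_t+\gamma_t(A_t\theta_t+b_t+\varepsilon_t),$$

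*and suppose that:*

*(a) $\gamma_t>0$, $\gamma_t\to0$, and $\sum_t\gamma_t=\infty$;*

*(b) the sequences $A_t$ and $b_t$ are bounded, and $\varepsilon_t\to0$;*

*(c) the series $\sum_t\gamma_t(A_t-A)$ and $\sum_t\gamma_t(b_t-b)$ converge, for some negative definite matrix $A$ and some vector $b$.*

*Then $\theta_t\to\theta^*=-A^{-1}b$.*

**Proof:** Replacing $\theta_t$ by $\theta_t-\theta^*$, and $b_t$ by $A_t\theta^*+b_t=(A_t-A)\theta^*+(b_t-b)$, we may assume that $b=\theta^*=0$. Define

$$U_t=\sum_{s=t}^\infty\gamma_s(A_s-A),\qquad u_t=\sum_{s=t}^\infty\gamma_sb_s,\qquad y_t=\theta_t+U_t\theta_t+u_t.$$

The tails $U_t$ and $u_t$ tend to zero. In particular, for large $t$,

$$\|\theta_t\|\le2\big(\|y_t\|+\|u_t\|\big), \tag{5}$$

so it suffices to prove that $y_t\to0$.

From the definitions,

$$\begin{aligned}
y_{t+1}-y_t&=(I+U_{t+1})(\theta_{t+1}-\theta_t)-\gamma_t\big((A_t-A)\theta_t+b_t\big)\\
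&=\gamma_t(A\theta_t+\varepsilon_t)+U_{t+1}(\theta_{t+1}-\theta_t).
\end{aligned}$$

Therefore $y_{t+1}=(I+\gamma_tA)y_t+\gamma_t\zeta_t$, where

$$\zeta_t=\varepsilon_t-A(U_t\theta_t+u_t)+U_{t+1}(A_t\theta_t+b_t+\varepsilon_t).$$

Every term of $\zeta_t$ contains a factor that tends to zero, so (b) and (5) give $\|\zeta_t\|/(1+\|y_t\|)\to0$.

Choose $\kappa>0$ such that $y'Ay\le-3\kappa\|y\|^2$ for all $y$. Then $\|I+\gamma_tA\|^2\le1-6\kappa\gamma_t+\gamma_t^2\|A\|^2$. Given $\delta>0$, we thus have, for all large $t$,

$$\|I+\gamma_tA\|\le1-2\kappa\gamma_t,\qquad\|\zeta_t\|\le\kappa\big(\delta+\|y_t\|\big),$$

and consequently

$$\|y_{t+1}\|-\delta\le(1-\kappa\gamma_t)\big(\|y_t\|-\delta\big).$$

For these $t$, the factors $1-\kappa\gamma_t$ lie in $(0,1)$, and their product tends to zero because $\sum_t\gamma_t=\infty$. Hence $\limsup_t\|y_t\|\le\delta$. As $\delta$ was arbitrary, $y_t\to0$. **q.e.d.**

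### 3.4 Proof of Theorem 1

By Lemma 2, $g(i_t)=x_tg\approx\mu^*$, so $\sum_t\eta_t(g(i_t)-\mu^*)$ converges with probability 1. Apply Theorem 2 to (2), with step sizes $\eta_t$ and with $A_t=A=-1$, $b_t=g(i_t)$, $b=\mu^*$, and $\varepsilon_t=0$. This gives $\mu_t\to\mu^*$ with probability 1.

Next, (3) is the recursion $r_{t+1}=r_t+\gamma_t(A_tr_t+b_t+\varepsilon_t)$ with

$$A_t=z_t(x_{t+1}-x_t)\Phi,\qquad b_t=z_tx_t(g-\mu^*e),\qquad\varepsilon_t=(\mu^*-\mu_t)z_t.$$

Since $z_t$ is bounded, $A_t$ and $b_t$ are bounded, and $\varepsilon_t\to0$ with probability 1. By Lemma 2,

$$A_t\approx A=W(P-I)\Phi,\qquad b_t\approx b=W(g-\mu^*e).$$

The step sizes are square summable, and $A$ is negative definite by Lemma 3. Theorem 2 therefore applies on almost every sample path, and $r_t\to-A^{-1}b$.

It remains to identify this limit. Substituting $P^{m+1}J=J+\sum_{k=0}^mP^k(P-I)J$ in the definition of $T^{(\lambda)}$ and exchanging the absolutely convergent sums, we obtain

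$$T^{(\lambda)}J-J=(I-\lambda P)^{-1}\big(g-\mu^*e+(P-I)J\big).$$

Set $J=\Phi r$ and multiply by $\Pi$. Since $\Pi\Phi=\Phi$, the result is

$$\Pi T^{(\lambda)}(\Phi r)-\Phi r=\Phi(\Phi'D\Phi)^{-1}(Ar+b). \tag{6}$$

The columns of $\Phi$ are independent, so this vanishes exactly when $r=-A^{-1}b$. **q.e.d.**

## 4 Using Other Average Cost Estimates

Our analysis of $r_t$ used nothing about $\mu_t$ except its convergence. It therefore covers any convergent estimate, even a biased one. The case of a constant estimate is Theorem 4(a,b) of (Tsitsiklis and Van Roy, 1997b).

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\gamma_t$ be as in Assumption 3. Suppose that (3) is run with any random sequence $\mu_t$ that converges with probability 1 to a constant $\mu$. Then $r_t$ converges with probability 1 to the unique solution of*

$$\Pi T^{(\lambda)}(\Phi r)+\frac{\mu^*-\mu}{1-\lambda}\,\Pi e=\Phi r.$$

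**Proof:** Use $\mu$ in place of $\mu^*$ in the definitions of $b_t$ and $\varepsilon_t$ in Subsection 3.4. The same argument shows that $r_t$ converges to the unique solution of

$$Ar+b+(\mu^*-\mu)We=0.$$

Here $We=\Phi'De/(1-\lambda)$. Multiplying by the injective matrix $\Phi(\Phi'D\Phi)^{-1}$ and using (6) gives the stated equation. **q.e.d.**

## 5 Conclusion

The convergence of average cost TD(λ) reduces to the convergence of three random series,

$$\sum_t\eta_t\big(g(i_t)-\mu^*\big),\qquad\sum_t\gamma_t(A_t-A),\qquad\sum_t\gamma_t(b_t-b),$$

none of which involves $\mu_t$ or $r_t$. No expectation of an iterate is ever taken, so the correlation between the iterates and the noise never has to be estimated. This is why the proof needs no division of time into blocks, no supermartingale inequality, no limiting differential equation, and no separate proof of boundedness.

We close with three technical remarks.

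1. The three series do not depend on $\mu_0$ or $r_0$. Convergence therefore holds for all initial values on a single event of probability 1.

2. Aperiodicity cannot be dropped without a further condition on the step sizes. Let the chain alternate between two states, with $i_0=1$, $g(1)=0$, and $g(2)=1$. Let $\gamma_t=\eta_t$ equal $1/(t+1)$ for even $t$ and $2^{-t}$ for odd $t$. Assumption 3 holds, but $\sum_t\eta_tg(i_t)$ converges, so Theorem 2 gives $\mu_t\to0$, whereas $\mu^*=1/2$. This qualifies the fourth closing remark of (Tsitsiklis and Van Roy, 1997b). Since Poisson's equation is solvable for this chain, the example also shows that solvability alone cannot control the noise for all the step sizes allowed in Theorem 1.

3. The approximation error bounds of (Tsitsiklis and Van Roy, 1997b) are separate results, which we have neither used nor reproved. They depend only on the equations that define the limits, so they remain valid under our weaker step size assumption.

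## References

Benveniste, A., Métivier, M., & Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations*, Springer-Verlag, Berlin.

Bertsekas, D. P. & Tsitsiklis, J. N. (1996) *Neuro-Dynamic Programming*, Athena Scientific, Belmont, MA.

Chen, G.-J., Lai, T. L., & Wei, C. Z. (1981) "Convergence Systems and Strong Consistency of Least Squares Estimates in Regression Models," *Journal of Multivariate Analysis*, Vol. 11, pp. 319–333.

Gaposhkin, V. F. (1967) "A System of Convergence," *Mathematics of the USSR-Sbornik*, Vol. 3, pp. 85–90.

Gordin, M. I. (1969) "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, Vol. 10, pp. 1174–1176.

Kouritzin, M. A. (1996) "On the Convergence of Linear Stochastic Approximation Procedures," *IEEE Transactions on Information Theory*, Vol. 42, pp. 1305–1309.

Kouritzin, M. A. & Sadeghi, S. (2015) "Convergence Rates and Decoupling in Linear Stochastic Approximation Algorithms," arXiv:1501.02414.

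Kushner, H. J. & Yin, G. G. (2003) *Stochastic Approximation and Recursive Algorithms and Applications*, second edition, Springer, New York.

Liu, S. D., Chen, S., & Zhang, S. (2025) "The ODE Method for Stochastic Approximation and Reinforcement Learning with Markovian Noise," *Journal of Machine Learning Research*, Vol. 26; arXiv:2401.07844.

Liu, X., Xie, Z., & Zhang, S. (2026) "Almost Sure Convergence Rates of Stochastic Approximation and Reinforcement Learning via a Poisson-Moreau Drift," arXiv:2605.07104.

McLeish, D. L. (1975) "A Maximal Inequality and Dependent Strong Laws," *Annals of Probability*, Vol. 3, pp. 829–839.

Ollivier, Y. (2018) "Approximate Temporal Difference Learning is a Gradient Descent for Reversible Policies," arXiv:1805.00869.

Qian, X., Xie, Z., Liu, X., & Zhang, S. (2024) "Almost Sure Convergence Rates and Concentration of Stochastic Approximation and Reinforcement Learning with Markovian Noise," arXiv:2411.13711.

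Sutton, R. S. (1988) "Learning to Predict by the Methods of Temporal Differences," *Machine Learning*, Vol. 3, pp. 9–44.

Tadić, V. B. (2004) "On the Almost Sure Rate of Convergence of Linear Stochastic Approximation Algorithms," *IEEE Transactions on Information Theory*, Vol. 50, pp. 401–409.

Tian, H., Chen, Z., Paschalidis, I. Ch., & Olshevsky, A. (2026) "Bridging the Gap Between Average and Discounted TD Learning," arXiv:2605.02103.

Tsitsiklis, J. N. & Van Roy, B. (1997a) "An Analysis of Temporal-Difference Learning with Function Approximation," *IEEE Transactions on Automatic Control*, Vol. 42, pp. 674–690.

Tsitsiklis, J. N. & Van Roy, B. (1997b) "Average Cost Temporal-Difference Learning," Report LIDS-P-2390, Massachusetts Institute of Technology. Journal version in *Automatica*, Vol. 35 (1999), pp. 1799–1808. Theorem and section numbers cited here refer to the report.

Zhang, Shangtong (2025) "Towards Formalizing Reinforcement Learning Theory: A Robbins-Siegmund Approach," arXiv:2511.03618.

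Zhang, Sheng, Zhang, Z., & Maguluri, S. T. (2021) "Finite Sample Analysis of Average-Reward TD Learning and Q-Learning," *Advances in Neural Information Processing Systems*, Vol. 34.
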